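\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Asynchronous Event-Triggered Descent Solves Nonsmooth Convex Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies supervised agents that minimize the sum of local convex costs and a convex coupling cost by changing one agent's state at a time. When the coupling is not differentiable, the usual descent schemes of this type stall at non-optimal points. We give a randomized event-triggered scheme that never increases the cost and nevertheless converges to the optimum, for every convex coupling and from almost every initial state. With $n$ agents and an $M$-Lipschitz coupling, it reaches accuracy $\varepsilon$ after $\tilde O(nM/\varepsilon)$ updates. This is optimal among unilateral descent schemes up to a logarithm, and it improves on the $\varepsilon^{-2}$ count of subgradient methods, which do not descend. The same scheme is optimal, in the same sense, for every H\"older class. A barrier version handles convex coupling constraints with anytime feasibility.
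\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} networked systems are optimized while they operate. Generators on a feeder, for example, apply each new set point to the physical grid. Every intermediate state should therefore be feasible and no worse than the previous one, and agents should be able to act alone and infrequently. These requirements appear incompatible as soon as the agents are coupled through a peak charge, a worst-case line loading, or a shared limit. At a kink of such a coupling, the cost may be far from optimal although no single agent can lower it. This paper shows that suitably triggered agents avoid all such points, and determines how many updates they need.

\emph{Literature Review:}
Our starting point is the agent-supervisor architecture of Srivastava, Cavraro, and Cort\'es~\cite{SCC}, who use event-triggered control~\cite{Tab} to obtain feasibility, monotone cost, and asymptotic convergence. They assume smooth costs and separable constraints, and each request updates all agents. They leave open asynchronous operation, coupled constraints, uniform participation, and the minimization of the number of updates.

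Unilateral cost-decreasing updates form a coordinate descent method. Its failure on nonsmooth convex functions has been known since Warga~\cite{War}, and the standard convergence theory requires the nonsmooth part to be separable~\cite{Tse,LLX}. The failure occurs in total variation problems~\cite{FHHT} and in linear programs, where better rules for choosing among block minimizers still yield only coordinatewise notions of optimality~\cite{WPD}. Shared constraints cause the same difficulty~\cite{FPS}.

The available remedies give up either unilateral moves or descent. Direct search uses a dense set of directions~\cite{AD}. Sparse and block subgradient methods~\cite{Nes,DL,ALS} let the cost increase. For a general function on the unit cube that is $M$-Lipschitz in the maximum norm, they need $O(nM^2/\varepsilon^2)$ coordinate changes, while cutting-plane methods need $\tilde O(n^2)$. Rates of order $1/\varepsilon$ are known when the coupling has an explicit bilinear saddle representation~\cite{ATFC,She,ST}, again without descent.

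We borrow two ideas. The first is to steer the state toward a dual-averaging target, as in the quasi-monotone method~\cite{NS} and in accelerated mirror flows~\cite{KBB}. The second comes from sampling. Overrelaxation jumps across a level set~\cite{Adl}, and event-chain Monte Carlo balances probability flows using exponential thresholds~\cite{PdW,MKK}. Processes of the latter type have also been used for annealing~\cite{Mon}, where the cost is not monotone.

\emph{Statement of Contributions:}
Our results concern first local and then coupled constraints. For local constraints, we design decentralized triggers under which one agent moves at a time and the cost never increases. Theorem~\ref{thm:main} proves convergence for arbitrary convex costs from almost every initial state. To our knowledge, no coordinate descent method was known to have this property. If the subgradients of the coupling are H\"older continuous with exponent $\nu\in[0,1]$ and constant $M$, where $\nu=0$ is the nonsmooth case, the expected number of updates is
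\[
\tilde O\big(n\,(M/\varepsilon)^{1/(1+\nu)}\big),\qquad \varepsilon\le M .
\]
The scheme does not use $\nu$, $M$, or $\varepsilon$. A lower bound shows that, in the worst case, even a supervisor who knows the whole problem can save only a logarithmic factor. For $\nu=0$, the bound improves the accuracy dependence of the subgradient methods above quadratically. For sharp minima, such as unique minima of piecewise linear costs, a variant has polylogarithmic dependence on $1/\varepsilon$. For coupled constraints, we show that descent of the cost itself is impossible in general. Theorem~\ref{thm:constrained} then obtains anytime feasibility, descent of an upper bound on the cost, and a count of order $n/\varepsilon$. All upper bounds rest on one new estimate, Proposition~\ref{prop:energy}: the jumps obey the energy balance of a continuous flow, up to an error that does not depend on smoothness.

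\section{Preliminaries}\label{sec:prelims}
This section\footnote{We write $[a]_\pm=\max\{\pm a,0\}$, $\|\cdot\|_p$ for the $p$-norm, and $(u,x_{-i})$ for the vector $x$ with $i$th entry replaced by $u$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. Inequalities between measures hold on all Borel sets.} collects the facts we need on convex functions and on random triggers.

\subsubsection*{Subgradients}
For a convex function $\phi$, the symbol $\nabla\phi$ denotes an arbitrary fixed Borel selection of subgradients, and $\nabla_i\phi$ its $i$th entry. On each line in the $i$th coordinate direction, $\phi$ is locally Lipschitz in the interior of its domain. Its derivative along the line equals $\nabla_i\phi$ at all but countably many points.

\subsubsection*{Stochastic Event Triggers}
Let each agent $i$ have a rate $\lambda_i\ge0$ that is a Borel function of time and state. At the initial time, and whenever it triggers, the agent draws an independent exponential threshold $\theta$ of mean one. If this happens at time $t^i$, its next triggering time is
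\begin{align}\label{eq:trigger}
\min\Big\{t>t^i \;\Big|\; \int_{t^i}^t\lambda_i\,d\tau=\theta\Big\}.
\end{align}
A state that flows deterministically between triggers and is reset at triggers is then a piecewise deterministic Markov process~\cite{Dav}. Time starts at $t=1$ throughout. Let $\lambda=\sum_i\lambda_i$, and let $N(t)$ count the triggers up to time $t$. If $\lambda$ is bounded on bounded time intervals, then almost surely $N(t)$ is finite and no two agents trigger together. Moreover,
\begin{align}\label{eq:count}
\E N(T)=\E\!\int_1^T\!\lambda\,dt,\quad
\E\, e^{N(T)-(e-1)\int_1^T\lambda\,dt}\le1 .
\end{align}

\section{Problem Formulation}\label{sec:problem}
As in~\cite{SCC}, $n$ agents with scalar states and a supervisor want to solve
\begin{align}\label{eq:problem}
\min_{x\in\X}\;F(x)=f(x)+g(x),\qquad f(x)=\sum_{i=1}^nf_i(x_i),
\end{align}
where $\X$ is a product of compact intervals. Only agent $i$ knows $f_i$, and all information about $g$ comes from the supervisor. We fix a minimizer $x^*$ and write $V=F-F(x^*)$.

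\begin{assumption}\longthmtitle{Convexity and units}\label{as:convex}
The functions $f_i:\real\to\real$ and $g:\real^n\to\real$ are convex, and $\X=[0,1]^n$. On $\X$, all entries of their subgradients lie in $[-1,1]$.
\end{assumption}

Only convexity is a restriction, since the rest is a choice of units. Dividing the cost by an unnecessarily large constant changes only the logarithms in our update counts. Note that $V\le2n$ on $\X$. We measure the regularity of the coupling by constants $\nu\in[0,1]$ and $M>0$ such that
\begin{align}\label{eq:holder}
\|p-p'\|_1\le M\|x-x'\|_\infty^\nu
\end{align}
for all $x,x'\in\real^n$, $p\in\partial g(x)$, and $p'\in\partial g(x')$. For $\nu=0$, the right-hand side is $M$ and we require~\eqref{eq:holder} only on $\X$. Every convex $g$ satisfies this case, with $M$ twice the largest $1$-norm of a subgradient on $\X$.

We call an execution a \emph{unilateral descent} if the state stays in $\X$ and changes only through instantaneous \emph{updates}, each of which alters at most one entry and does not increase $F$. We seek a unilateral descent that makes $V$ small in few updates.

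Some initial states must be excluded. For
\[
F(x)=|x_1-x_2|+(x_1+x_2)/4,
\]
no agent can move from any point of the diagonal. Exact coordinate minimization lands on the diagonal after one step, whatever the initial state. Our scheme fails only on a set of measure zero, and we quantify this as follows.

\begin{assumption}\longthmtitle{Dithered initial state}\label{as:init}
The state $x(1)\in\X$ has a probability density bounded by $\delta^{-n}$, where $\delta\in(0,1]$.
\end{assumption}

From any given state, the agents can arrange this by each moving once to a uniform point of an interval of length $\delta$ containing its state. The cost rises by at most $2n\delta$, and our bounds depend on $\delta$ only through $\log(1/\delta)$.

\section{Asynchronous Coordination for Problems with Local Constraints}\label{sec:local}
Each agent has an accumulated price $s_i$ and a target $z_i$,
\begin{subequations}\label{eq:target}
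\begin{align}
\dot s_i&=\nabla_ig(x),\label{eq:price}\\
z_i&=\min\operatorname*{argmin}_{u\in[0,1]}\;\{t f_i(u)+s_iu\}.\label{eq:response}
\end{align}
\end{subequations}
The initial value $s(1)$ is uniform on $[0,1]^n$ and independent of $x(1)$. Thus $z_i$ is the agent's best response to the average price $s_i/t$. The agent triggers according to~\eqref{eq:trigger} with rate
\begin{align}\label{eq:rate}
\lambda_i=\Big[(x_i-z_i)\nabla_iF(x)-\frac2t\Big]_+ .
\end{align}
To define the update, let
\begin{align}\label{eq:Phi}
\Phi_i(u)=F(u,x_{-i})-\frac2t\log|u-z_i| .
\end{align}
When agent $i$ triggers, it moves to the point $x_i^+$ between $x_i$ and $z_i$ that is closest to $z_i$ subject to
\begin{align}\label{eq:update}
\Phi_i(x_i^+)\le\Phi_i(x_i).
\end{align}
This point exists because $\Phi_i$ tends to infinity at $z_i$. The agent therefore passes the minimizer of $\Phi_i$, which may be a kink, and stops on the other side.

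\begin{proposition}\longthmtitle{Descent and non-Zeno behavior}\label{prop:descent}
Almost surely, the scheme~\eqref{eq:target}--\eqref{eq:update} produces a unilateral descent with finitely many updates in each bounded time interval.
\end{proposition}
\begin{IEEEproof}
Since $\lambda_i\le2$, triggers neither accumulate nor coincide. The point $x_i^+$ lies in $[0,1]$ and satisfies $|x_i^+-z_i|\le|x_i-z_i|$. Hence~\eqref{eq:update} gives $F(x_i^+,x_{-i})\le F(x)$.
\end{IEEEproof}

An individual update may make arbitrarily little progress, so convergence cannot be proved one update at a time. We compare the scheme instead with the flow $\dot x=\frac2t(z-x)$. For smooth $F$, this flow satisfies
\[
\frac{d}{dt}\Big(\frac t2V\Big)+\nabla F(x)^\top(x-z)-\frac V2=0 .
\]
The next result shows that the jumps satisfy a one-sided, integrated version of this identity.

We state it in the generality needed later. Let $b:\X\to[0,\infty]$ be convex, with $e^{-b}$ continuous and with subgradients wherever $b$ is finite. Put
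\[
P_t=V+b/t .
\]
In this section $b=0$. By a \emph{general scheme} we mean~\eqref{eq:rate}--\eqref{eq:update} with $P_t$ in place of $F$, and with~\eqref{eq:target} replaced by $\dot s=a(t,x)$ and $z=\zeta(t,s)\in\X$. Here $a$ and $\zeta$ are Borel, and $a$ is continuous in $t$. Define
\begin{align}\label{eq:Y}
Y(T)={}&\frac T2P_T(x(T))-\frac12P_1(x(1))\notag\\
&+\int_1^T\Big(\nabla P_t(x)^\top(x-z)-\frac{V(x)}2\Big)dt .
\end{align}

\begin{proposition}\longthmtitle{Energy balance for the jumps}\label{prop:energy}
Consider a general scheme that is almost surely non-Zeno. Suppose that Assumption~\ref{as:init} holds and $b(x(1))<\infty$. Then, for every $T\ge1$ and every probability density $w$ on $\real^n$,
\begin{align}\label{eq:energy}
\E\big[w(s(T))\,e^{Y(T)}\big]\le(T^2/\delta)^n .
\end{align}
\end{proposition}
\begin{IEEEproof}
Let $\rho_t=e^{-tP_t/2}$, and let $R_t$ be the measure $\rho_t(x)\,dx\,ds$ on $\{b<\infty\}\times\real^n$. Set
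\[
q_i=(x_i-z_i)\nabla_iP_t(x)-\frac2t,\qquad \iota=\sum_i[q_i]_- ,
\]
so that $\lambda_i=[q_i]_+$. We show that $R_t$ dominates a weighted law of the state.

\emph{Step 1: jumps.}
For a measure $Q$, let $\J_tQ$ be the sum over $i$ of the images of $\lambda_iQ$ under the update map of agent $i$ at time $t$. We claim that
\begin{align}\label{eq:flux}
\J_tR_t\le\iota R_t .
\end{align}
Fix $i$, $t$, $s$, and $x_{-i}$. This fixes $z_i$, because the target does not depend on $x$. Consider the interval $I$ of values $u=x_i\in[0,z_i)$ at which $\rho_t>0$, and the function
\[
K(u)=(z_i-u)\rho_t(u,x_{-i})=e^{-t\Phi_i(u)/2}.
\]
It is locally Lipschitz in the interior of $I$, and differentiation gives $K'=\frac t2q_i\rho_t$ almost everywhere. It tends to zero at the right end of $I$, where either $u\to z_i$ or $\rho_t\to0$. Since $\Phi_i$ is strictly convex, $K$ increases strictly on an initial part $I_+$ of $I$, possibly empty, and decreases strictly to zero on the remainder $I_-$. Hence
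\[
[q_i]_\pm\rho_t\,du=\frac2t|K'|\,\mathbf 1_{I_\pm}\,du .
\]
Under the change of variable $u\mapsto K(u)$, these two measures become $2/t$ times Lebesgue measure on $K(I_+)$ and on $K(I_-)$. Up to endpoints, $K(I_+)\subseteq K(I_-)$. The update sends $u\in I_+$ to the point of $I_-$ with the same value of $K$. So the image of $[q_i]_+\rho_t\,du$ is at most $[q_i]_-\rho_t\,du$. The side $u>z_i$ is symmetric. Integrating over $(s,x_{-i})$ and summing over $i$ proves~\eqref{eq:flux}.

\emph{Step 2: flow.}
Let $c=\lambda-\iota-V/2$. For a Borel set $A$, define
\[
Q_t(A)=\E\Big[\rho_1(x(1))\,e^{\int_1^tc\,d\tau}\,\mathbf 1_A(x(t),s(t))\Big].
\]
Define $Q_t^k$ in the same way with the extra factor $\mathbf 1\{N(t)\le k\}$. Let $S_{r,t}$ transport a measure along the jump-free flow from time $r$ to time $t$, multiplying it by $\exp\int_r^t(c-\lambda)\,d\tau$. Then $Q_t^0=S_{1,t}Q_1$, and decomposing according to the time of the last trigger gives
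\begin{align}\label{eq:duhamel}
Q_t^{k+1}=S_{1,t}Q_1+\int_1^tS_{r,t}\J_rQ_r^k\,dr .
\end{align}

The jump-free flow fixes $x$ and translates $s$ by a vector independent of $s$, so it preserves $dx\,ds$. Along it, $c-\lambda=-\iota-V/2$ and $\rho_t=\rho_re^{-(t-r)V/2}$. Write $\iota_r$ for the value of $\iota$ at time $r$ on the flow line that is at $(x,s)$ at time $t$. The measure $S_{1,t}R_1+\int_1^tS_{r,t}(\iota R_r)\,dr$ then has density
\[
\rho_t(x)\Big(e^{-\int_1^t\iota_\tau d\tau}+\int_1^t\iota_r\,e^{-\int_r^t\iota_\tau d\tau}dr\Big)=\rho_t(x),
\]
so it equals $R_t$. Assumption~\ref{as:init} gives $Q_1\le\delta^{-n}R_1$. By~\eqref{eq:flux}, \eqref{eq:duhamel}, and induction, $Q_t^k\le\delta^{-n}R_t$ for all $k$ and $t$. As $N(t)$ is finite almost surely, $Q_t\le\delta^{-n}R_t$.

\emph{Step 3: conclusion.}
Since $\lambda-\iota=\sum_iq_i=\nabla P_t^\top(x-z)-2n/t$, we have
\[
\frac{\rho_1(x(1))}{\rho_T(x(T))}\,e^{\int_1^Tc\,dt}=T^{-2n}e^{Y(T)} .
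\]
Integrate $w(s)/\rho_T(x)$ against both sides of $Q_T\le\delta^{-n}R_T$. Because $\X$ has volume one, this yields~\eqref{eq:energy}.
\end{IEEEproof}

We also need the standard fact that dual averaging accumulates no regret in continuous time. Let $\psi_t(u)=tf(u)+s(t)^\top u$, which $z(t)$ minimizes over $\X$. For $u\in\X$, put $B_u(t)=\psi_t(u)-\min_\X\psi_t$. This function is locally Lipschitz, and
\begin{align}\label{eq:B}
B_u(t)\ge0,\qquad B_u(1)\le2n .
\end{align}
The nonnegative function $\tau\mapsto\psi_\tau(z(t))-\min_\X\psi_\tau$ vanishes at $\tau=t$. Hence, for almost every $t$, the derivative of $\min_\X\psi_t$ is $(\partial_t\psi_t)(z(t))$, and
\[
\dot B_u=f(u)-f(z)+\dot s^\top(u-z).
\]
Let $D_i=f_i(z_i)-f_i(x_i)+\nabla f_i(x_i)(x_i-z_i)\ge0$ and $D=\sum_iD_i$. Rearranging gives
\begin{align}\label{eq:regret}
(\nabla f(x)+\dot s)^\top(x-z)={}&D+f(x)-f(u)\notag\\
&+\dot s^\top(x-u)+\dot B_u .
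\end{align}
We can now prove the main result.

\begin{theorem}\longthmtitle{Convergence and number of updates}\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:init}, the scheme~\eqref{eq:target}--\eqref{eq:update} has the following properties.
\begin{enumerate}[(i)]
\item For all $T\ge1$,
\[
\E V(x(T))\le\frac{6n\log(4T/\delta)}{T},
\]
and $V(x(t))$ decreases to zero almost surely. Almost sure convergence also holds from Lebesgue-almost every deterministic initial state.
\item Suppose~\eqref{eq:holder} holds. Let $\varepsilon\in(0,2n]$ and $\ell_\varepsilon=\log(24n/(\varepsilon\delta))$. At a deterministic time $T_\varepsilon\le12n\ell_\varepsilon/\varepsilon$, we have $\E V(x(T_\varepsilon))\le\varepsilon$ and
\[
\E N(T_\varepsilon)\le12\,n\,\ell_\varepsilon\Big(1+2\,(M/\varepsilon)^{\frac1{1+\nu}}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $u=x^*$ in~\eqref{eq:regret}. Convexity of $g$ gives $\nabla F(x)^\top(x-z)\ge D+V+\dot B_{x^*}$. Substituting in~\eqref{eq:Y} and using~\eqref{eq:B} and $V\le2n$, we obtain
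\[
Z:=\frac T2V(x(T))+\int_1^T\Big(\frac V2+D\Big)dt\le Y(T)+3n .
\]
Since $s(T)\in[-T,T]^n$, we apply Proposition~\ref{prop:energy} with $w$ uniform on this cube. It gives $\E e^Z\le(2e^3T^3/\delta)^n\le(4T/\delta)^{3n}$. By Jensen's inequality,
\begin{align}\label{eq:EZ}
\E Z\le3n\ell,\qquad \ell=\log(4T/\delta).
\end{align}
This proves the bound in (i). As $V(x(t))$ is nonincreasing and its mean tends to zero, it tends to zero almost surely. The last claim in (i) follows from the case $\delta=1$ and Fubini's theorem.

For (ii), we bound the total rate. By optimality, there is $p^*\in\partial g(x^*)$ such that
\[
\varphi_i(u)=f_i(u)-f_i(x_i^*)+p_i^*(u-x_i^*)
\]
is nonnegative on $[0,1]$ for every $i$. The function $\gamma(x)=g(x)-g(x^*)-p^{*\top}(x-x^*)$ is nonnegative on $\real^n$, and $V=\sum_i\varphi_i+\gamma$. With $d=\nabla g(x)-p^*$,
\[
(x_i-z_i)\nabla_iF(x)=D_i+\varphi_i(x_i)-\varphi_i(z_i)+(x_i-z_i)d_i .
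\]
Hence $\lambda\le D+V+\|d\|_1$.

We claim that $\|d\|_1\le V/r+Mr^\nu$ for every $r>0$. For $\nu=0$, this is immediate from~\eqref{eq:holder}. For $\nu>0$, let $v$ be the sign vector of $d$. Convexity and~\eqref{eq:holder} give
\begin{align*}
0\le\gamma(x-rv)&\le\gamma(x)-r\,v^\top\big(\nabla g(x-rv)-p^*\big)\\
&\le V(x)-r\|d\|_1+Mr^{1+\nu},
\end{align*}
which proves the claim. Thus $\int_1^T\lambda\,dt\le2Z+2Z/r+Mr^\nu T$.

Let $T=T_\varepsilon\ge1$ solve $T=6n\ell/\varepsilon$, so that $\E V(x(T))\le\varepsilon$. Choose $r=(\varepsilon/M)^{1/(1+\nu)}$, for which $Mr^\nu T=6n\ell/r$. By~\eqref{eq:count} and~\eqref{eq:EZ},
\[
\E N(T)\le6n\ell\,(1+2/r).
\]
Finally, $\ell=\ell_\varepsilon+\log\ell\le\ell_\varepsilon+\ell/2$, so $\ell\le2\ell_\varepsilon$.
\end{IEEEproof}

The next result shows that neither the factor $n$ nor the exponent in (ii) can be improved. It applies to every unilateral descent, however it is computed, and to a whole cube of initial states.

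\begin{proposition}\longthmtitle{Matching lower bound}\label{prop:lower}
Let $n$ be even, $\nu\in[0,1]$, $\delta\in(0,1/4]$, and $\varepsilon=n\delta^{1+\nu}/16$. There is a problem satisfying Assumption~\ref{as:convex} and~\eqref{eq:holder} with $M=2n$ for which every unilateral descent from $[1-\delta,1]^n$ to $\{V\le\varepsilon\}$ has at least $2^{-10}n(M/\varepsilon)^{1/(1+\nu)}$ updates.
\end{proposition}
\begin{IEEEproof}
Take $f_i(u)=\delta^{1+\nu}u/4$ and
\[
g(x)=\frac12\sum_{j=1}^{n/2}|x_{2j-1}-x_{2j}|^{1+\nu}.
\]
Then $x^*=0$ and $V=F$. Each entry of a subgradient of $g$ varies by at most $2\|x-x'\|_\infty^\nu$ between $x$ and $x'$, so~\eqref{eq:holder} holds.

The cost is a sum over pairs of agents. The cost of each pair starts at most at $\delta^{1+\nu}$ and cannot increase. The two states of a pair therefore always differ by at most $2\delta$, and an update lowers the smaller of them by at most $2\delta$.

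A pair with both states above $1/2$ costs more than $\delta^{1+\nu}/4$. So when $V\le\varepsilon$, at least $n/4$ pairs have a state at most $1/2$. Each of these has used at least $(1/2-\delta)/(2\delta)\ge1/(8\delta)$ updates. The total is at least $n/(32\delta)$, and $M/\varepsilon=32\,\delta^{-(1+\nu)}$.
\end{IEEEproof}

For a fixed piecewise linear problem, the dependence on the accuracy can be much better. If its minimizer is unique, there is $\alpha>0$ such that
\begin{align}\label{eq:sharp}
V(x)\ge\alpha\|x-x^*\|_2\qquad\text{for all }x\in\X .
\end{align}
To exploit this, we attract the targets to the states, replacing~\eqref{eq:target} by
\begin{align}\label{eq:target2}
\dot s_i&=\nabla_ig(x)-\beta t\,x_i,\notag\\
z_i&=\min\operatorname*{argmin}_{u\in[0,1]}\Big\{tf_i(u)+s_iu+\frac\beta4(t^2-1)u^2\Big\}.
\end{align}
The proof of Proposition~\ref{prop:descent} applies unchanged.

\begin{proposition}\longthmtitle{Sharp minima}\label{prop:sharp}
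Suppose that Assumptions~\ref{as:convex} and~\ref{as:init} and~\eqref{eq:sharp} hold, and that $\|\nabla F\|_2\le G_2$ on $\X$. Fix an integer $k\ge1$ and $\eta\in(0,1/2)$. Set $T=2^k$,
\[
\Lambda=3n+n\log(4T^4/\delta)+\log(k/\eta),\qquad\beta=\alpha^2/(4\Lambda).
\]
With probability at least $1-2\eta$, the scheme with targets~\eqref{eq:target2} satisfies $V(x(T))\le2\Lambda/T$ and
\[
N(T)\le6\,(G_2/\alpha)\,\Lambda\sqrt{\log T}+\log(1/\eta).
\]
\end{proposition}
\begin{IEEEproof}
Moving from $x^*$ along one coordinate shows that $\alpha\le2$. Hence $\beta\le1$ and $s(t)\in[-2t^2,2t^2]^n$. Proposition~\ref{prop:energy} gives $\E e^{Y(t)}\le(4t^4/\delta)^n$. By Markov's inequality, with probability at least $1-\eta$ we have $Y(2^j)+3n\le\Lambda$ for $j=1,\dots,k$. We work on this event.

Include the quadratic term of~\eqref{eq:target2} in $\psi_t$. Then~\eqref{eq:B} still holds, and
\begin{align*}
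\dot B_{x^*}={}&f(x^*)-f(z)+\nabla g(x)^\top(x^*-z)\\
&+\tfrac{\beta t}2\big(\|x-x^*\|_2^2-\|x-z\|_2^2\big).
\end{align*}
Convexity and~\eqref{eq:sharp} now give
\[
\nabla F(x)^\top(x-z)\ge V-\frac{tV^2}{8\Lambda}+\frac{\beta t}2\|x-z\|_2^2+\dot B_{x^*}.
\]
Substituting in~\eqref{eq:Y}, we obtain for $t=2,4,\dots,T$
\[
tV(x(t))+\!\int_1^t\!\Big[V\Big(1-\frac{\tau V}{4\Lambda}\Big)+\beta\tau\|x-z\|_2^2\Big]d\tau\le2\Lambda .
\]

We deduce by induction that $2^jV(x(2^j))\le2\Lambda$ for $0\le j\le k$. For $j=0$, this holds because $V\le2n$. If it holds up to $j$, monotonicity gives $\tau V(x(\tau))\le4\Lambda$ on $[1,2^{j+1}]$. Both terms of the integrand are then nonnegative, and the claim follows for $j+1$.

Taking $t=T$ also gives $\int_1^T\tau\|x-z\|_2^2\,d\tau\le8\Lambda^2/\alpha^2$. Since $\lambda\le G_2\|x-z\|_2$, the Cauchy--Schwarz inequality yields
\[
\int_1^T\lambda\,dt\le C:=3(G_2/\alpha)\Lambda\sqrt{\log T}.
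\]
By~\eqref{eq:count}, the probability that $\int_1^T\lambda\,dt\le C$ and $N(T)>2C+\log(1/\eta)$ is at most $\eta$.
\end{IEEEproof}

For fixed $\eta$, accuracy $\varepsilon$ thus takes $O\big((G_2/\alpha)\,\ell_\varepsilon^{3/2}\big)$ updates per agent on average. The classical bound for subgradient methods under~\eqref{eq:sharp} is of order $(G_2/\alpha)^2\log(1/\varepsilon)$ updates of all agents~\cite{Gof}.

\begin{remark}\longthmtitle{Agent-initiated implementation and participation}
In the sensing-based scenario of~\cite{SCC}, agent $i$ can run~\eqref{eq:target}--\eqref{eq:rate} from the signal $\nabla_ig(x)$ alone. In the computation-based scenario, no broadcast is needed. The supervisor stores $x$ and integrates~\eqref{eq:price}. Agent $i$ contacts it at the times of a Poisson process of rate $G_i\ge\sup_\X|\nabla_iF|$, receives $s_i$ and $\nabla_ig(x)$, and updates with probability $\lambda_i/G_i$. By thinning, this produces the same process. The supervisor's record is always current, because states change only during contacts. Agent $i$ makes at most $G_iT_\varepsilon$ contacts in expectation. With $G_i=2$ and accuracy $\varepsilon=n\varepsilon_0$, this is at most $24\,\varepsilon_0^{-1}\log(24/(\varepsilon_0\delta))$ for every agent, whatever the size of the network. \hfill$\bullet$
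\end{remark}

\begin{remark}\longthmtitle{What is counted}
We count changes of the agents' states. Each requires the scalar search~\eqref{eq:update}, which we assume exact, and one new subgradient of $g$. Between $x_i$ and $x_i^+$ the cost never exceeds its value before the update, although it need not be monotone along this segment. Our bounds are consistent with oracle lower bounds. Under~\eqref{eq:holder}, a deterministic black-box method needs order $n$ subgradients if $\nu=0$ and $M/\varepsilon$ is large~\cite{NY}. If $\nu>0$, it needs order $\min\{n,(M/\varepsilon)^{1/\nu}\}$, up to a logarithm~\cite{GN}. A scheme that moves all agents after each subgradient pays these amounts per agent, against $\tilde O((M/\varepsilon)^{1/(1+\nu)})$ on average here. \hfill$\bullet$
\end{remark}

\section{Asynchronous Coordination for Problems with Coupled Constraints}\label{sec:coupled}
We now add to~\eqref{eq:problem} a shared constraint $h(x)\le0$, monitored by the supervisor. Several constraints are covered by taking their maximum. From here on, $x^*$ is a minimizer of the constrained problem and $V=F-F(x^*)$.

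\begin{assumption}\longthmtitle{Strictly feasible start}\label{as:slater}
The function $h:\real^n\to\real$ is convex, and $h\ge-1$ and $\|\nabla h\|_1\le1$ on $\X$. For some $\sigma\in(0,1]$, $h(x(1))\le-\sigma$ almost surely.
\end{assumption}

The two bounds on $h$ can be arranged by rescaling and passing to $\max\{h,-1\}$, which preserves the feasible set.

Descent of $F$ itself is now too much to ask, even from generic states. Consider minimizing $x_1+2x_2$ over $[0,1]^2$ subject to $x_1+x_2\ge1$. The optimal value is $1$. A unilateral descent never raises $x_1$, so from any state with $x_1\le3/4$ it can reach only feasible points of cost at least $2-x_1\ge5/4$. We therefore ask for descent of an upper bound on the cost. Let $b=-\log(-h)\ge0$ where $h<0$, and $b=\infty$ elsewhere, so that $V\le P_t=V+b/t$.

The agents keep the targets~\eqref{eq:response} and use~\eqref{eq:rate}--\eqref{eq:update} with $F+b/t$ in place of $F$. The prices become
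\begin{align}\label{eq:price2}
\dot s=\nabla g(x)+y\,\nabla h(x),\qquad y=\frac1{t\,|h(x)|}.
\end{align}
The only change is thus that the supervisor reports on $g+b/t$ instead of $g$. Neither $\sigma$ nor a bound on the multipliers has to be known.

\begin{theorem}\longthmtitle{Anytime feasibility and convergence under coupled constraints}\label{thm:constrained}
Let Assumptions~\ref{as:convex}--\ref{as:slater} hold, and let $G=\sup_\X\|\nabla F\|_1$. Almost surely, the scheme is non-Zeno, one agent moves at a time, $x(t)\in\X$ and $h(x(t))<0$ for all $t$, and $P_t(x(t))$ decreases to zero. Moreover, for each $\varepsilon\in(0,2n]$ there is a deterministic time $T$ with $\E V(x(T))\le\varepsilon$ and
\[
\E N(T)\le\frac{16n}{\sigma}\Big(1+\frac{4G}{\varepsilon}\Big)\log\frac{80n}{\varepsilon\delta\sigma}.
\]
\end{theorem}
\begin{IEEEproof}
As in Proposition~\ref{prop:descent}, updates remain in $\X$ and do not increase $P_t$. Between updates, $P_t(x)$ is nonincreasing because $b\ge0$. Hence $b(x(t))$ stays finite, the state stays strictly feasible, and $V(x(t))\ge0$. It follows that
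\[
b(x(t))/t\le P_1(x(1))\le2n+\log(1/\sigma).
\]
So $y$ is bounded by a constant on each bounded time interval. Since $\lambda\le G+y$, triggers neither accumulate nor coincide, and Proposition~\ref{prop:energy} applies.

We have $\nabla P_t=\nabla f+\dot s$ and $y\,h(x)=-1/t$. By~\eqref{eq:regret} and convexity of $g$ and $h$, every $u\in\X$ satisfies
\[
\nabla P_t(x)^\top(x-z)\ge V(x)-V(u)-\frac1t-y\,h(u)+\dot B_u .
\]
Put $Z=Y(T)+3n+\log(T/\sigma)$ and $A=\int_1^Ty\,dt$. We substitute the last inequality in~\eqref{eq:Y} twice and use~\eqref{eq:B}. First take $u=x^*$. Then take any $u$ with $h(u)\le-\sigma$, noting that $V(u)\le G$. This gives
\begin{align}\label{eq:two}
0\le\frac T2P_T(x(T))\le Z,\qquad\sigma A\le Z+GT .
\end{align}

The prices now depend on the random quantity $A$, so we use the density
\[
w(s)=\Big(\frac{\sigma}{4T}\Big)^n\exp\Big(-\frac{\sigma\|s\|_1}{2T}\Big).
\]
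From $\|s(T)\|_1\le nT+A$, the bound $G\le2n$, and~\eqref{eq:two},
\[
\frac{\sigma\|s(T)\|_1}{2T}\le\frac{3n}2+\frac Z2 .
\]
Proposition~\ref{prop:energy} therefore yields
\[
\E e^{Z/2}\le\Big(\frac{T^2}{\delta}\Big)^n\Big(\frac{4T}{\sigma}\Big)^ne^{9n/2}\,\frac T\sigma\le\Big(\frac{5T}{\delta\sigma}\Big)^{4n}.
\]
With $\bar\ell=\log(5T/(\delta\sigma))$, we obtain $\E Z\le8n\bar\ell$ and $\E P_T(x(T))\le16n\bar\ell/T$. Together with monotonicity, this proves almost sure convergence.

By~\eqref{eq:count} and~\eqref{eq:two},
\[
\E N(T)\le GT+\E A\le(8n\bar\ell+2GT)/\sigma .
\]
Choose $T\ge1$ with $T=16n\bar\ell/\varepsilon$. Then $\E V(x(T))\le\varepsilon$. Also, $\log\bar\ell\le\bar\ell/2$ gives $\bar\ell\le2\log(80n/(\varepsilon\delta\sigma))$, and the stated count follows.
\end{IEEEproof}

\section{A Power Network Example}
Consider $n$ generators with convex production costs $f_i$. Under a linearized power flow model, the normalized flow on line $k$ is $a_k^\top x-c_k$. An operator who penalizes the worst loading uses
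\[
g(x)=\max_k|a_k^\top x-c_k| .
\]
This coupling is typically not differentiable where two lines are equally loaded, so the results of~\cite{SCC} do not cover it. To run the triggers, the operator only has to announce which line is most loaded and in which direction. Generator $i$ then reads $\nabla_ig(x)=\pm a_{ki}$ from its own sensitivities.

Condition~\eqref{eq:holder} holds with $\nu=0$ and $M=2\max_k\|a_k\|_1$. Theorem~\ref{thm:main} gives $\tilde O(M/\varepsilon)$ set-point changes per generator on average, independently of the number of lines. For $f=0$, this is the order of the iteration count of Sherman's method for $\ell_\infty$ regression~\cite{She}. Here it is obtained by unilateral descent and without using the bilinear structure. Hard line limits are covered by Theorem~\ref{thm:constrained}, with $h$ obtained by normalizing $g-1$.

\section{Conclusions and Future Work}
We have shown that agents acting one at a time, and never raising the cost, can minimize any convex function over a box from almost every initial state. A single decentralized trigger attains the optimal worst-case number of updates, up to a logarithm, over the whole range from nonsmooth to smooth couplings. A barrier version keeps shared constraints satisfied at all times. It remains open whether the logarithm is necessary, whether the triggers can be made deterministic, and whether the dependence on $\sigma$ in Theorem~\ref{thm:constrained} is optimal. The effect of noisy prices, delays, and inexact scalar searches also remains to be analyzed.

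\end{document}
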